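\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\g}{\mathfrak{g}}

\title[$C^0$-Finsler manifolds as quotients of Lie groups]{Horizontally semiconcave $C^0$-Finsler manifolds are locally quotients of $\SL(n+1,\R)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53B40, 49J15; Secondary 53C22, 53C30, 49Q22}

\begin{document}

\begin{abstract}
Rodrigues and Fukuoka introduced Pontryagin-type $C^0$-Finsler structures, which place Finsler manifolds and Lie groups with a left-invariant norm in a single theory.
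We prove that, under a second-order condition in the base variable, the Lie group case contains the whole local theory.
A $C^0$-Finsler structure on an $n$-manifold is locally the quotient of a left-invariant structure by a closed subgroup if and only if it is horizontally semiconcave, that is, locally generated by a $C^{1,1}$-bounded family of vector fields.
In this case the group can always be taken to be $\SL(n+1,\R)$.
In particular, every smooth Riemannian or Finsler metric is locally the base of an isometric submersion from a left-invariant Finsler metric on $\SL(n+1,\R)$.
We also prove that every closed connected horizontally semiconcave manifold has a distance-preserving embedding in a quotient of some $\SL(m+1,\R)$, for a norm that need not be smooth.
As an application, we obtain a smooth strictly convex left-invariant norm on $\SL(3,\R)$ for which Monge's problem, with the distance as cost, has no solution for a pair of absolutely continuous measures.
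\end{abstract}

\maketitle

\section{Introduction}

This work determines which $C^0$-Finsler manifolds are locally quotients of Lie groups with a left-invariant norm.
We also prove a global version for closed manifolds and derive some consequences for Lie groups.

Manifolds are $C^\infty$, and $n=\dim M$.
A continuous function $F:TM\to\R$ that restricts to an asymmetric norm on each tangent space is called a $C^0$-Finsler structure.
We write $F_\ast$ for its fiberwise dual, $d_F$ for its (possibly asymmetric) distance, and $S_F[x]$, $B_F[x]$ for the unit sphere and the closed unit ball of $T_xM$.
We call $F$ \emph{reversible} if $F(x,-y)=F(x,y)$, \emph{smooth} if it is $C^\infty$ on $TM\setminus 0$, and \emph{strictly convex} if no $S_F[x]$ contains a segment.
The last two terms also apply to a single asymmetric norm.
A \emph{Minkowski norm} is a smooth asymmetric norm whose square has positive definite Hessian away from the origin.
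A \emph{Finsler structure} is a smooth $F$ made of Minkowski norms.
An \emph{isometry} is a $C^\infty$ diffeomorphism that preserves the structures.

In \cite{RF}, Rodrigues and Fukuoka call $F$ of \emph{Pontryagin type} if it locally admits an \emph{$F$-family}.
This is a family $\{X_u\}_{u\in S^{n-1}}$ of $C^1$ vector fields such that $u\mapsto X_u(x)$ is a homeomorphism onto $S_F[x]$, and $X_u(x)$ and $DX_u(x)$ are continuous in $(x,u)$.
Let $\vec H_u$ be the Hamiltonian vector field of $(x,\alpha)\mapsto\alpha(X_u(x))$.
Pontryagin's maximum principle (PMP) then replaces the geodesic spray by the \emph{extended geodesic field}
\[
\mathcal E(x,\alpha)=\{\vec H_u(x,\alpha):\alpha(X_u(x))=F_\ast(x,\alpha)\}.
\]
The addendum \cite{RF2} studies $\mathcal E$ for two classes of examples.
One consists of the invariant structures on homogeneous spaces.
The other contains all smooth structures.
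The two classes look very different.
A left-invariant structure is given by a single convex body, and its extremals solve an Euler--Arnold equation (see \cite{PF,FPR}), while a general smooth structure has no symmetry at all.
We relate them through the following construction.

\begin{definition}
\label{definition_quotient}
Let a connected Lie group $G$ act transitively on the right on a manifold $Q$.
Fix $o\in Q$, let $P$ be its stabilizer and set $\pi(g)=og$, so that $Q=P\backslash G$.
For $\xi$ in the Lie algebra $\g$, set $\xi^\#(x)=\frac{d}{dt}\big|_{t=0}x\exp(t\xi)$.
An asymmetric norm $N$ on $\g$ defines a left-invariant structure on $G$, with distance $d_N$.
Its \emph{quotient} is the $C^0$-Finsler structure
\[
F_N(x,y)=\min\{N(\xi):\xi^\#(x)=y\}\quad\text{on }Q.
\]
\end{definition}

By Filippov's measurable selection lemma, the paths with $F_N(x,\dot x)\le1$ are the solutions of $\dot x=\xi(t)^\#(x)$ with $\xi$ measurable and $N(\xi(t))\le1$.
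These are the projections of the solutions of $\dot g=g\,\xi(t)$.
Therefore
\begin{align}
\label{align_submetry}
d_{F_N}(\pi(g),x')=\min\{d_N(g,g'):\pi(g')=x'\}.
\end{align}
The subgroup $P$ acts on $G$ by isometries, but the action of $G$ on $Q$ need not preserve $F_N$.
Thus a quotient is usually not homogeneous.

Our main example is $\SL(n+1,\R)$ acting on $\RP^n$, the space of lines of row vectors.
In the affine chart $w\mapsto[1:w]$, the map $\xi\mapsto\xi^\#$ identifies $\mathfrak{sl}(n+1,\R)$ with the space of vector fields
\begin{align}
\label{align_projective}
w\mapsto a+Bw+\langle c,w\rangle w,\qquad a,c\in\R^n,\quad B\in\R^{n\times n}.
\end{align}

\begin{definition}
\label{definition_semiconcave}
$F$ is \emph{horizontally semiconcave} if each point has a coordinate neighborhood $U$ and a constant $C$ with the following property.
For every $p\in U$ and $y\in S_F[p]$, there is a matrix $A=A(p,y)$ such that $|A|\le C$ and
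\begin{align}
\label{align_semiconcave}
F(x,y+A(x-p))\le1+C|x-p|^2\quad\text{for every }x\in U.
\end{align}
\end{definition}

\begin{remark}
This condition doesn't restrict the individual norms.
By the easy implication $(2)\Rightarrow(1)$ of Theorem \ref{theorem_main}, it holds when there are $F$-families with $DX_u$ Lipschitz in $x$, uniformly in $u$.
This covers every smooth $F$, with $X_u(x)=u/F(x,u)$, and every invariant structure on a homogeneous space, with the families used in \cite{RF,RF2}.
The condition also holds when $B_F[x]$ is the image of a fixed convex body under a smooth bundle map, as in \cite{BBLS} and in Definition 1 of \cite{LZ}.
\end{remark}

In Section \ref{section_main}, we prove that $F$ is locally a quotient if and only if it is horizontally semiconcave, and that $\SL(n+1,\R)$ always suffices.
The norm $N$ can be chosen to be a Minkowski norm when $F$ is a Finsler structure.
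For $n\ge2$, we show that solvable groups, compact groups and groups of dimension less than $n^2+n$ do not suffice.

In Section \ref{section_global}, we prove that a closed connected horizontally semiconcave manifold embeds, with its distances preserved, in a quotient $(\RP^m,F_N)$.

Section \ref{section_applications} uses the main theorem to transfer planar examples to $\SL(3,\R)$.
Lokutsievskiy and Zelikin \cite{LZ} answered a question of Le Donne by finding a left-invariant polyhedral structure with a unique minimizing path that has infinitely many corners.
We find a smooth left-invariant norm and two points between which no minimizing path is $C^1$ on any interval.
We also consider Monge's problem, with the distance as cost and an absolutely continuous source.
It is solvable for every norm on $\R^n$ \cite{CDP} and on compact Finsler manifolds \cite{BB}.
We show that it can be unsolvable for a smooth strictly convex left-invariant norm on $\SL(3,\R)$.

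Let us mention the closest earlier work.
Isometric submersions of Finsler manifolds were studied by \'Alvarez Paiva and Dur\'an \cite{AD}.
Berestovskii and Nikonorov \cite{BN} (see also \cite{XZ}) describe quotients of bi-invariant norms by means of Killing fields whose length is maximal at a prescribed point, and of the supremum norm on such fields.
We borrow this device and apply it to projective fields, which don't preserve $F$.
In \cite{LZ}, one particular control system is lifted to a nilpotent group.
General nonlinear systems can be approximated by bilinear ones \cite{Krener}, whereas the representations below are exact.
Finally, Burago and Ivanov \cite{BI} embed compact Finsler manifolds in normed spaces, preserving the lengths of curves but not the distances.

\section{Main theorem}
\label{section_main}

\begin{theorem}
\label{theorem_main}
For a $C^0$-Finsler manifold $(M,F)$ of dimension $n$, the following statements are equivalent:
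\begin{enumerate}
\item $F$ is horizontally semiconcave;
\item Each point has a coordinate neighborhood $U$ with a family of vector fields, bounded in $C^{1,1}(U)$, such that $F(x,X(x))\le1$ on $U$ for every member $X$, and every unit vector tangent to $U$ is a value of some member;
\item Each point has a neighborhood isometric to an open subset of a quotient of a Lie group;
\item Each point has a neighborhood isometric to an open subset of $(\RP^n,F_N)$, for some asymmetric norm $N$ on $\mathfrak{sl}(n+1,\R)$.
\end{enumerate}
If $F$ is smooth, then $N$ in Item (4) can be chosen smooth.
In addition, it can then be chosen strictly convex if $F$ is strictly convex, and a Minkowski norm if $F$ is a Finsler structure.
In all cases, $N$ can be chosen symmetric if $F$ is reversible.
\end{theorem}

\begin{remark}
In terms of control theory, Item (4) says that in suitable coordinates the control system of $F$ is the Riccati system \eqref{align_projective}, with $(a,B,c)$ in a fixed convex body.
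The Pontryagin-type condition alone isn't enough for this.
The structure $F=(1+|x^1|^{3/2})|y|$ on $\R^2$ is of Pontryagin type.
However, for $p=0$, $y=e_2$ and any $A$, the average of the left-hand side of \eqref{align_semiconcave} over $x=\pm te_1$ is at least $1+|t|^{3/2}$.
Hence Item (2), which doesn't depend on the coordinates, fails.
\end{remark}

The smooth case uses the following lemma.
Fix a smooth function $\vartheta:\R\to\R$ that vanishes on $(-\infty,0]$ and has $\vartheta''>0$ on $(0,\infty)$.

\begin{lemma}
\label{lemma_zero_set}
Let $K_x$ be compact convex subsets of $\R^d$ that contain $0$ and depend continuously on $x$ in an open set $O\subset\R^k$.
Then there is a smooth $\zeta:O\times\R^d\to[0,\infty)$ such that $\zeta(x,\cdot)$ is convex, vanishes exactly on $K_x$ and has positive definite Hessian outside $K_x$.
If every $K_x$ is symmetric, then $\zeta(x,\cdot)$ can be chosen even.
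\end{lemma}

\begin{proof}
Enumerate the pairs $(O_j,\ell_j)$, where $O_j\subset O$ is a rational open ball and $\ell_j$ is a rational linear functional with $\ell_j\le1$ on $K_x$ for all $x\in O_j$.
Let $\chi_j\ge0$ be smooth and positive exactly on $O_j$.
Set
\[
\zeta(x,v)=\sum_j\varepsilon_j\chi_j(x)\vartheta(\ell_j(v)-1),
\]
with $\varepsilon_j>0$ so small that the series converges in $C^\infty_{\rm loc}$.
This function is convex in $v$ and vanishes on $K_x$.
If $v\notin K_x$, the functionals with $\max_{K_x}\ell<1<\ell(v)$ form a nonempty open set.
This set contains a rational basis, and each element of the basis occurs in a pair with $x\in O_j$.
Hence $\zeta(x,v)>0$ and the Hessian at $v$ is positive definite.
In the symmetric case, use $\zeta(x,v)+\zeta(x,-v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_main}]
$(4)\Rightarrow(3)$ is trivial.
For $(3)\Rightarrow(2)$, take the fields $\xi^\#$ with $N(\xi)\le1$ on a small coordinate ball.
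For $(2)\Rightarrow(1)$, shrink $U$ to a ball where $F(x,v)\le C|v|$, choose $X$ with $X(p)=y$, set $A=DX(p)$ and use Taylor's formula.
It remains to prove $(1)\Rightarrow(4)$ and the statements about $N$.

\emph{Step 1: choice of coordinates.}
Center the coordinates of Definition \ref{definition_semiconcave} at the given point, and denote by $D_r$ the closed ball of radius $r$ around $0$.
The dilation $x\mapsto x/\lambda$ keeps the matrices $A$ and multiplies the coefficient of $|x-p|^2$ in \eqref{align_semiconcave} by $\lambda^2$.
Thus we can suppose that, for $p$ and $x$ near $0$, $y\in S_F[p]$ and some constant $C_1$,
\begin{align}
\label{align_normalized}
F(x,y+A(x-p))\le1+\tfrac14|x-p|^2,\quad |y|+|A|\le C_1,\quad F(x,v)\le C_1|v|.
\end{align}
Identify this coordinate space with the affine chart of $\RP^n$ through the diffeomorphism
\[
w=\psi(x)=(1+|x|^2)x.
\]
In the rest of the proof, we regard the elements of $\g=\mathfrak{sl}(n+1,\R)$ as analytic vector fields in the variable $x$.

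Let $W\subset\g$ be the subspace of the fields \eqref{align_projective} with $c=2a$.
Since $D\psi(x)v=(1+|x|^2)v+2\langle x,v\rangle x$, we have
\[
D\psi(x)\big((1-|x|^2)a+Bx\big)=a+B\psi(x)+2\langle a,\psi(x)\rangle\psi(x)+O(|x|^3).
\]
Therefore, in the variable $x$, the elements of $W$ have the expansion
\begin{align}
\label{align_expansion}
(1-|x|^2)a+Bx+O(|x|^3).
\end{align}
The quadratic term shortens the vector $a$ with respect to every norm, which is the purpose of $\psi$.

\emph{Step 2: fields with a prescribed maximum.}
By \eqref{align_expansion}, the linear map $Z\mapsto(Z(p),DZ(p))$ from $W$ to $\R^n\times\R^{n\times n}$ is an isomorphism for $p=0$, and hence for small $p$.
Let $Z_{p,y,A}$ be the preimage of $(y,A)$.
Then $Z_{p,y,A}(x)$ is smooth in $(p,x)$ and linear in $(y,A)$, and $D^2Z_{0,y,A}(0)[h,h]=-2|h|^2y$.
By Taylor's formula at $p$, there is $C_2$ such that, for all small $r\le1/2$, all $p,x\in D_r$ and $h=x-p$,
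\[
\big|Z_{p,y,A}(x)-(1-|h|^2)(y+Ah)\big|\le C_2\,r\,(|y|+|A|)\,|h|^2.
\]
Fix such an $r$ with $C_1^2C_2r\le1/4$.
For $y\in S_F[p]$, set $\Xi(p,y)=Z_{p,y,A(p,y)}$.
By \eqref{align_normalized}, the field $\xi=\Xi(p,y)$ satisfies $\xi(p)=y$ and
\begin{align}
\label{align_peak}
F(x,\xi(x))\le(1-|h|^2)\big(1+\tfrac14|h|^2\big)+\tfrac14|h|^2\le1-\tfrac12|x-p|^2\quad\text{on }D_r.
\end{align}

Define
\[
N_0(\xi)=\max_{x\in D_r}F(x,\xi(x)),\qquad\Gamma=\{\Xi(p,y):p\in D_{r/2},\ y\in S_F[p]\}.
\]
A nonzero analytic field can't vanish on $D_r$, so $N_0$ is an asymmetric norm on $\g$.
By \eqref{align_peak}, $N_0=1$ on $\Gamma$.
Now let $N$ be any asymmetric norm such that
\begin{align}
\label{align_sandwich}
N\ge N_0\ \text{ on }\g\qquad\text{and}\qquad N=1\ \text{ on }\Gamma.
\end{align}
Over $D_{r/2}$, the first condition gives $F_N\ge F$ and the second gives $F_N\le F$.
The choice $N=N_0$ proves Item (4), and $N_0$ is symmetric if $F$ is reversible.

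\emph{Step 3: the smooth case.}
Suppose that $F$ is smooth.
As $A(p,y)$ we take the derivative at $p$ of $x\mapsto y/F(x,y)$.
Then $\Xi$ is smooth, and it is odd in $y$ if $F$ is reversible.
Consider the compact sets $K=\conv(\Gamma\cup\{0\})$ and $K_1=K\cap\{N_0=1\}$.

Let $\xi=\sum\lambda_i\Xi(p_i,y_i)\in K_1$, with $\lambda_i>0$ and $\sum\lambda_i\le1$.
By \eqref{align_peak},
\begin{align}
\label{align_combination}
F(x,\xi(x))\le\sum\lambda_i\big(1-\tfrac12|x-p_i|^2\big).
\end{align}
Hence $\sum\lambda_i=1$ and all the $p_i$ equal one point $p$.
This point is the only maximum point of $x\mapsto F(x,\xi(x))$ on $D_r$, and it is interior and nondegenerate.
By the implicit function theorem, the maximum point remains unique and varies smoothly when $\xi$ is perturbed.
Thus $N_0$ is smooth on an open set $O_1\supset K_1$, and
\begin{align}
\label{align_momentum}
dN_0(\xi)=\mu\big(p,\partial_yF(p,\xi(p))\big),\quad\text{where }\mu(p,\alpha)(\eta):=\alpha(\eta(p))\text{ for }\eta\in\g.
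\end{align}

Choose $\delta\in(0,1)$ with $K\cap\{N_0\ge1-\delta\}\subset O_1$, and set $\theta(s)=\vartheta(s-1+\delta)/\vartheta(\delta)$.
Then $\theta\circ N_0$ is convex on $\g$ and smooth on the open set $O_2=O_1\cup\{N_0<1-\delta\}$, which contains $K$.
Let $\zeta$ be given by Lemma \ref{lemma_zero_set} for the single set $K$, and define
\[
\Phi=\theta\circ N_0+\lambda\zeta,\qquad\Omega=\{\Phi\le1\}.
\]
We have $K\subset\Omega\subset\{N_0\le1\}$, and $\Omega\subset O_2$ if $\lambda$ is large.
Since $\Phi$ is convex and $\Phi(0)=0$, we have $d\Phi(\xi)\xi\ge1$ on $\partial\Omega$.
So $\Omega$ is the unit ball of a smooth asymmetric norm satisfying \eqref{align_sandwich}.

\emph{Step 4: the strictly convex case.}
Suppose that $F$ is also strictly convex.
In \eqref{align_combination}, the vector $\sum\lambda_iy_i$ is a unit vector, so the $y_i$ coincide.
Hence $\partial\Omega\cap K=K_1=\Gamma$, and $\Gamma$ contains no segment.
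On $\partial\Omega\setminus\Gamma$ we have $\Hess\Phi\ge\lambda\Hess\zeta>0$.
Therefore $\partial\Omega$ contains no segment.

\emph{Step 5: the Finsler case.}
Suppose that $F$ is a Finsler structure.
We have to remove the degeneracy of $\Hess\Phi$ along $\Gamma$ (cf.\ the convex extensions in \cite{BI,Ghomi}).

The derivative of $\mu$ at $(p,\alpha)$ in the direction $(\dot p,\dot\alpha)$ is the functional
\[
\eta\mapsto\dot\alpha(\eta(p))+\alpha(D\eta(p)\dot p).
\]
Since $(\eta(p),D\eta(p))$ is arbitrary, $\mu$ is an immersion where $\alpha\ne0$.
Formula \eqref{align_momentum} holds, with the same proof, at $\Xi(p,y)$ for every interior point $p$ of $D_r$.
It shows that $dN_0\circ\Xi$ is the composition of $\mu$ with the Legendre transform, so it is an immersion.
Thus $\Xi$ is an immersion, and it is injective by \eqref{align_peak}.
The image $\tilde\Gamma$ of the unit bundle over the interior of $D_r$ is then an embedded submanifold containing $\Gamma$.
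Moreover, the semidefinite form $\Hess N_0$ is positive definite on its tangent spaces.

Fix an inner product on $\g$.
Let $\varrho\ge0$ be a smooth compactly supported function that equals the squared distance to $\tilde\Gamma$ near $\Gamma$.
At points of $\Gamma$, the form $\Hess\varrho$ is semidefinite with kernel $T\tilde\Gamma$, and $\Hess\Phi\ge\theta'(1)\Hess N_0$.
So $\Hess(\Phi+\varrho)>0$ on a neighborhood of $\Gamma$.
On this neighborhood, the function
\[
\Phi_\varepsilon=\Phi+\varepsilon\varrho=(1-\varepsilon)\Phi+\varepsilon(\Phi+\varrho)
\]
has positive definite Hessian for all $\varepsilon\in(0,1]$.
On the remaining compact part of $\partial\Omega$, we already have $\Hess\Phi>0$.
Hence there is a neighborhood of $\partial\Omega$ on which $\Hess\Phi_\varepsilon>0$ and $d\Phi_\varepsilon(\xi)\xi>0$ for all small $\varepsilon>0$.

For small $\varepsilon$, the level set $\{\Phi_\varepsilon=1\}$ lies in this neighborhood and meets each ray from the origin exactly once, transversally.
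It is therefore the unit sphere of a smooth positively homogeneous function $N$.
On its tangent spaces, $\Hess N$ is a positive multiple of $\Hess\Phi_\varepsilon$, so $N$ is a Minkowski norm.
It satisfies \eqref{align_sandwich} because $\Phi_\varepsilon\ge\Phi$, with equality on $\Gamma$.

If $F$ is reversible, we take $\zeta$ and $\varrho$ even, and the norms of Steps 3--5 are symmetric.
\end{proof}

\begin{corollary}
\label{corollary_Euler_Arnold}
Suppose that $F$ has an $F$-family near $x_0$ with $DX_u$ Lipschitz in $x$, uniformly in $u$.
Then there are a neighborhood $U$ of $x_0$, an asymmetric norm $N$ on $\g=\mathfrak{sl}(n+1,\R)$ and an immersion $\mu:T^\ast U\setminus0\to\g^\ast$ such that $F_\ast=N_\ast\circ\mu$ and, for $\mathfrak a=\mu(x,\alpha)$,
\[
d\mu(\mathcal E(x,\alpha))\subset\{\mathfrak a([\xi,\cdot]):N(\xi)=1,\ \mathfrak a(\xi)=N_\ast(\mathfrak a)\}.
\]
That is, $\mu$ takes $\mathcal E$ into the Euler--Arnold field of $N$.
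\end{corollary}

\begin{proof}
Follow Steps 1 and 2 with $A(p,X_u(p))=DX_u(p)$, and take $\mu$ from \eqref{align_momentum}.
It is an immersion as in Step 5, and $F=F_N$ gives $F_\ast=N_\ast\circ\mu$.
If $u$ is a maximizing control at $(x,\alpha)$, then $\xi=\Xi(x,X_u(x))$ maximizes $\mathfrak a$ on $\{N=1\}$ and has the same $1$-jet as $X_u$ at $x$.
Hence the derivative of $\mu(\cdot)(\eta)$ along $\vec H_u(x,\alpha)$ is $\alpha([\xi^\#,\eta^\#](x))=\mathfrak a([\xi,\eta])$.
\end{proof}

The group $\SL(n+1,\R)$ has dimension $n^2+2n$, and it can't be replaced by a much smaller one.

\begin{proposition}[Size of the group]
\label{proposition_size}
For $n\ge2$, there is a horizontally semiconcave structure near $0\in\R^n$ with the following property.
If a neighborhood of $0$ is isometric to an open subset of a quotient of $G$, then $\dim G\ge n^2+n$, and $G$ is neither solvable nor compact.
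\end{proposition}

\begin{proof}
Choose a basis $(y_i,A_i)$ of $\R^n\times\R^{n\times n}$ such that the vectors $\pm y_i$ are distinct points of the Euclidean unit sphere.
Set $B_F[x]=\conv\{\pm(y_i+A_ix)\}$, so that Item (2) of Theorem \ref{theorem_main} holds.

Suppose that $F=F_N$ near $0$, and take $\xi$ with $N(\xi)=1$ and $\xi^\#(0)=y_i$.
The functionals $\alpha$ whose maximum on $B_F[0]$ is attained only at $y_i$ form a nonempty open set.
For each of them, $\alpha(\xi^\#(x))\le\alpha(y_i+A_ix)$ near $0$, with equality at $0$.
Hence $D\xi^\#(0)=A_i$, and every $1$-jet at $0$ is realized by an element of $\g$.
In particular, the isotropy algebra at $0$ has $\mathfrak{gl}(n,\R)$ as a quotient.
This is impossible if $G$ is solvable or compact.
\end{proof}

\section{To what extent the representation is global}
\label{section_global}

\subsection{Closed manifolds}
Theorem \ref{theorem_main} can't hold globally as stated, because no Lie group acts transitively on a closed orientable surface of genus at least two \cite{Mostow}.
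It does have a global version if we allow submanifolds of a quotient.

\begin{theorem}
\label{theorem_global}
Let $M$ be closed and connected, and let $F$ be horizontally semiconcave.
Then there are an integer $m$, an asymmetric norm $N$ on $\mathfrak{sl}(m+1,\R)$ and a smooth embedding $\iota:M\to\RP^m$ such that
\[
d_{F_N}(\iota(a),\iota(b))=d_F(a,b)\quad\text{for all }a,b\in M.
\]
Every minimizing path of $(\RP^m,F_N)$ with endpoints in $\iota(M)$ lies in $\iota(M)$.
If $F$ is reversible, $N$ can be chosen symmetric.
\end{theorem}

\begin{remark}
In the reversible case, \eqref{align_submetry} identifies $(M,d_F)$ with a set of cosets in $\SL(m+1,\R)$, endowed with the Hausdorff distance.
We don't claim that $N$ is smooth.
The proof uses a Galerkin approximation.
The result is exact because the error along a path is bounded by a small multiple of the time that the path loses by moving at less than unit speed.
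\end{remark}

\begin{proof}[Proof of Theorem \ref{theorem_global}]
Fix a Riemannian metric on $M$, with distance $d_0$ and Laplacian $\Delta\ge0$.

\emph{Step 1: global fields with a prescribed maximum.}
We construct vector fields $X_v$ on $M$, indexed by the unit vectors $v=(p,y)$ and bounded in every $C^k$, such that for some $c>0$
\begin{align}
\label{align_global_peak}
X_v(p)=y,\qquad1-F(x,X_v(x))\ge c\,d_0(x,p)^2\quad\text{for all }x\in M.
\end{align}
Cover $M$ by finitely many compact sets, each contained in a chart as in Definition \ref{definition_semiconcave}.
Let $\chi$ be smooth, with $\chi(0)=1$ and $0\le\chi(t)\le\max\{1-t,0\}$ for $t\ge0$.
In the chart of a compact set containing $p$, define
\[
X_v(x)=\chi(\kappa|x-p|^2)\,(y+A(x-p)),
\]
and extend it by zero.
Here $\kappa\ge2C$ is fixed and so large that the supports lie inside the charts.
By \eqref{align_semiconcave}, $F(x,X_v(x))\le1-\frac\kappa2|x-p|^2$ where $\kappa|x-p|^2\le1$.
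Elsewhere $X_v=0$, and \eqref{align_global_peak} follows.

\emph{Step 2: affine approximations.}
Write $\|f\|_j=\|(1+\Delta)^{j/2}f\|_{L^2}$, and fix an even integer $s>n/2+4$.
Let $V$ be the span of the eigenfunctions of $\Delta$ with eigenvalue at most $\Lambda$, endowed with $\|\cdot\|_s$, and let $\Pi$ be the spectral projection onto $V$.
Let $E=V^\ast$, with the dual Euclidean norm $|\cdot|$, and define $\iota:M\to E$ by $\iota(x)(f)=f(x)$.
Below, $C$ denotes constants independent of $\Lambda$ and $v$.

Finite combinations of eigenfunctions are dense in $C^1(M)$.
So we can fix such combinations $\phi_1,\dots,\phi_k$ that embed $M$ in $\R^k$, and take $\Lambda\ge1$ large enough that they belong to $V$.
Then $\iota$ is an embedding and
\begin{align}
\label{align_colipschitz}
d_F(x,x')\le C|\iota(x)-\iota(x')|.
\end{align}

Define $L^0_v:E\to E$ by $(L_v^0z)(f)=z(\Pi X_vf)$.
The commutator $[(1+\Delta)^{s/2},X_v]$ is a differential operator of order at most $s$ with uniformly bounded coefficients.
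Also, $\int f\,X_vf=-\frac12\int f^2\operatorname{div}X_v$ for every smooth $f$.
Therefore, for $f\in V$,
\[
|\langle\Pi X_vf,f\rangle_s|=|\langle X_vf,f\rangle_s|\le C\|f\|_s^2,
\]
which gives $|\langle L_v^0z,z\rangle|\le C|z|^2$.

The error $R_v^0(x)=L_v^0\iota(x)-d\iota(X_v(x))$ satisfies $R_v^0(x)(f)=-((1-\Pi)X_vf)(x)$.
By the Sobolev embedding theorem,
\[
\|(1-\Pi)X_vf\|_{C^2}\le C\|(1-\Pi)X_vf\|_{s-2}\le C\Lambda^{-1/2}\|X_vf\|_{s-1}\le C\Lambda^{-1/2}\|f\|_s.
\]
Hence $\|R_v^0\|_{C^2(M,E)}\le C\Lambda^{-1/2}$.

Since $(\phi_1,\dots,\phi_k)$ is an immersion of a compact manifold, we can write $dR_v^0(p)=\sum_id\phi_i(p)\,w_i$, with $w_i\in E$ and $|w_i|\le C\Lambda^{-1/2}$.
Define an affine vector field on $E$ by
\[
L_v(z)=L_v^0z-R_v^0(p)-\sum_i(z(\phi_i)-\phi_i(p))\,w_i.
\]
It satisfies
\begin{align}
\label{align_monotone}
|\langle L_v(z)-L_v(z'),z-z'\rangle|\le C|z-z'|^2.
\end{align}
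Its error $R_v(x)=L_v(\iota(x))-d\iota(X_v(x))$ vanishes at $p$ together with its derivative, and has $C^2$ norm at most $C\Lambda^{-1/2}$.
By \eqref{align_global_peak},
\begin{align}
\label{align_error}
|R_v(x)|\le\varepsilon\,\big(1-F(x,X_v(x))\big),\qquad\varepsilon=C\Lambda^{-1/2}.
\end{align}
Let $C_0$ be a constant for which \eqref{align_colipschitz} and \eqref{align_monotone} hold, and let $D=\max d_F$.
We now fix $\Lambda$ so large that
\begin{align}
\label{align_epsilon}
\varepsilon e^{C_0D}\le\min\Big\{\frac1{2C_0},\frac1{D+1}\Big\}.
\end{align}
If $F$ is reversible, we make these choices for one vector of each pair $\pm v$, and set $X_{-v}=-X_v$ and $L_{-v}=-L_v$.

\emph{Step 3: the norm.}
Let $m=\dim E$ and identify $E$ with the affine chart of $\RP^m$.
By \eqref{align_projective}, the fields $L_v$ form a bounded subset of $\mathfrak{sl}(m+1,\R)$.
Let $\mathcal B$ be a ball centered at the origin of this Lie algebra, so small that $|\xi^\#(z)|\le\varepsilon$ whenever $\xi\in\mathcal B$, $z\in E$ and $\dist(z,\iota(M))\le1$.
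Let $N$ have as unit ball the closed convex hull of $\mathcal S=\{L_v\}\cup\mathcal B$.
Since $L_v(\iota(p))=d\iota(y)$, we have
\begin{align}
\label{align_upper}
d_{F_N}(\iota(a),\iota(b))\le d_F(a,b)\le D.
\end{align}

\emph{Step 4: absence of shortcuts.}
Let $z:[0,T]\to\RP^m$, with $T\le D$ and $z(0)=\iota(a)$, be driven by a piecewise constant control with values in $\mathcal S$.
Define a path in $M$ by $x(0)=a$, with $\dot x=X_v(x)$ while the control is $L_v$, and $\dot x=0$ while it is taken from $\mathcal B$.
Set
\[
\delta(t)=\int_0^t\big(1-F(x,\dot x)\big),\qquad e(t)=|z(t)-\iota(x(t))|.
\]
The function $\delta$ is nondecreasing and at most $D$.
As long as $e\le1$, we have $\dot e\le C_0e+\varepsilon\dot\delta$ almost everywhere.
For the controls $L_v$ this follows from \eqref{align_monotone} and \eqref{align_error}, and for the others from the choice of $\mathcal B$.
By Gronwall's inequality and \eqref{align_epsilon},
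\[
e(t)\le\varepsilon e^{C_0D}\delta(t)<1.
\]
So this estimate holds on all of $[0,T]$, and $2C_0\max e\le\delta(T)$.

The path $x$ has length $T-\delta(T)$.
For any $b\in M$, \eqref{align_colipschitz} gives
\[
d_F(a,b)\le T-\delta(T)+C_0e(T)+C_0|z(T)-\iota(b)|.
\]
Consequently,
\begin{align}
\label{align_no_shortcut}
d_F(a,b)+C_0\max_t\dist(z(t),\iota(M))\le T+C_0|z(T)-\iota(b)|.
\end{align}

Every measurable control with $N\le1$ is a weak-$\ast$ limit of piecewise constant controls with values in $\mathcal S$.
Indeed, we can approximate it in $L^1$ by step functions with values in $\conv\mathcal S$, and approximate these by fast switching.
The system is linear in the control, so the trajectories converge uniformly.
Thus \eqref{align_no_shortcut} holds for every path with $F_N(z,\dot z)\le1$, $z(0)=\iota(a)$ and $T\le D$.

Apply it to a minimizing path from $\iota(a)$ to $\iota(b)$, parametrized by arc length.
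By \eqref{align_upper}, $T\le d_F(a,b)$.
Hence $T=d_F(a,b)$, and the path lies in $\iota(M)$.
\end{proof}

\subsection{The role of the quotient}
The uniqueness of Pontryagin lifts for $C^1$ norms, which is used in \cite{RF2}, gives an obstruction to embedding $M$ in the group itself.

\begin{proposition}[Obstruction for $C^1$ norms]
Let $M$ be a closed Riemannian manifold whose geodesic flow has a dense orbit in the unit tangent bundle.
If $N$ is $C^1$ on $\g\setminus\{0\}$, then there is no distance-preserving map $\iota:M\to(G,d_N)$.
\end{proposition}

\begin{proof}
Suppose that $\iota$ exists, and fix $\tau>0$ smaller than the injectivity radius.
For a unit vector $v$, the path $c_v(t)=\iota(\exp(tv))$, $0\le t\le\tau$, is minimizing.
By PMP it has a Pontryagin lift of dual norm $1$.
By left invariance, this lift is the restriction of a right-invariant $1$-form $\omega_v$.
So $\omega_v$ has dual norm at most $1$ along $c_v$, and $\int_{c_v}\omega_v=\tau$.

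These two properties force $\omega_v$ to be the unique supporting functional at $\dot c_v(t)$ for almost every $t$.
Hence any subarc of $c_v$ determines $\omega_v$, and $v\mapsto\omega_v$ is invariant under the geodesic flow.
This map is bounded and both properties pass to limits in $v$, so it is continuous.
It is therefore constant.
But $c_v$ traversed backwards is another path $c_{v'}$, which gives $\tau=-\tau$.
\end{proof}

\section{Left-invariant structures on $\SL(3,\R)$}
\label{section_applications}

Write points of the plane as $x=(t,w)$ and vectors as $y=(y^1,y^2)$.
We start from planar structures in which prescribed directions are minimizing, in the spirit of the Lagrangian that Ma\~n\'e \cite{Mane} associates with a vector field.

\begin{lemma}
\label{lemma_planar}
Let $b_-\le b_+$ be continuous functions on an open subset of $\R^2$.
There is a smooth reversible structure $F\ge|y^1|$ on this set such that $F(x,(1,s))=1$ if and only if $b_-(x)\le s\le b_+(x)$.
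If $b_-=b_+$, then $F$ is strictly convex.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemma_zero_set} to $K_x=\conv\{\pm(1,b_-(x)),\pm(1,b_+(x))\}$, and set
\[
B_F[x]=\{y:(y^1)^2+\zeta(x,y)\le1\}.
\]
This set is compact because $\zeta(x,\cdot)$ is convex with compact zero set.
The defining function is convex and vanishes at $0$, so its radial derivative on the boundary is positive.
Hence $F$ is smooth.
A segment in $S_F[x]$ must lie in $K_x$, since the Hessian is positive definite elsewhere.
If $b_-=b_+$, then $K_x\cap S_F[x]$ has only two points.
The other claims are immediate.
\end{proof}

Let $F\ge|y^1|$ be any smooth reversible structure near a point $x_0$ of the plane.
Take a smooth symmetric norm $N$ on $\mathfrak{sl}(3,\R)$ from Theorem \ref{theorem_main}, strictly convex if $F$ is.
Identify a neighborhood $U$ of $x_0$ with an open subset of the affine chart of $(\RP^2,F_N)$.
Choose a smaller neighborhood $U'$ such that the minimizing paths of $\RP^2$ between points of $U'$ stay in $U$.
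Writing $t(g)$ for $t(\pi(g))$, we have
\begin{align}
\label{align_calibration}
d_N(g,g')\ge d_{F_N}(\pi(g),\pi(g'))\ge t(g')-t(g)\qquad\text{for }g,g'\in\pi^{-1}(U').
\end{align}
Suppose that $d_N(g,g')=t(g')-t(g)$, and consider a minimizing path from $g$ to $g'$, parametrized by arc length.
Its projection is minimizing, so it stays in $U$.
Since $\dot t\le F(x,\dot x)\le1$ along the projection, we get
\begin{align}
\label{align_equality}
\dot t=F(x,\dot x)=1\quad\text{almost everywhere}.
\end{align}

\subsection{Regularity of minimizing paths}

\begin{proposition}[Prescribed minimizing paths]
\label{proposition_paths}
Let $f:\R\to\R$ be Lipschitz.
There are a smooth symmetric norm $N$ on $\mathfrak{sl}(3,\R)$, a smooth chart of $\RP^2$, $\tau>0$ and $g_0,g_1\in\SL(3,\R)$ with the following property.
Every minimizing path from $g_0$ to $g_1$, parametrized by arc length, projects to $t\mapsto(t,f(t))$, $0\le t\le\tau$.
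If $f$ is $C^1$, then $N$ can be chosen strictly convex.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lemma_planar} with $b_\pm=\pm\operatorname{Lip}f$, or with $b_\pm(t,w)=f'(t)$ if $f$ is $C^1$.
Multiply the resulting structure by $1+h(x)$, where $h\ge0$ is smooth and vanishes exactly on the graph of $f$.
Take $x_0=(0,f(0))$, and choose $\tau$ so that the graph over $[0,\tau]$ lies in $U'$.
This graph has unit speed, so it has a lift of length at most $\tau$.
Let $g_0$ and $g_1$ be the endpoints of the lift.
By \eqref{align_calibration}, $d_N(g_0,g_1)=\tau$.
Now \eqref{align_equality} forces $h=0$ along the projection of every minimizing path.
\end{proof}

\begin{corollary}
There are a smooth left-invariant norm on $\SL(3,\R)$ and two distinct points such that no minimizing path between them, parametrized by arc length, is $C^1$ on any interval.
\end{corollary}

\begin{proof}
Let $f'$ be the indicator function of a measurable set such that both the set and its complement have positive measure in every interval.
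\end{proof}

\subsection{Monge's problem}
Given probability measures $\nu_0$ and $\nu$ on $G$, Monge's problem asks for a Borel map $T$ that minimizes $\int d_N(g,T(g))\,d\nu_0(g)$ subject to $T_\#\nu_0=\nu$.
If the measures have compact support and $\nu_0$ has no atoms, the infimum equals the minimum of $\int d_N\,d\gamma$ over all couplings $\gamma$ of $\nu_0$ and $\nu$ \cite{Pratelli}.

\begin{theorem}
\label{theorem_Monge}
There are a smooth, symmetric and strictly convex norm $N$ on $\mathfrak{sl}(3,\R)$ and compactly supported probability measures $\nu_0,\nu$ on $\SL(3,\R)$, both absolutely continuous with respect to Haar measure, for which Monge's problem has no solution.
\end{theorem}

We use Katok's foliation, in the form given by Milnor \cite{Milnor}, whose leaves meet a set of full measure in at most one point each.
The relevance of sets of this kind to Monge's problem was pointed out in \cite{AKP}.

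\begin{proof}
\emph{Step 1: the foliation.}
For $q\in[1/3,2/3]$, let $m_q$ be the measure on $[0,1]$ under which the binary digits are independent and equal to $1$ with probability $q$.
The function $\varphi_q(\beta)=m_q([0,\beta])$ is a homeomorphism of $[0,1]$ that takes $m_q$ to Lebesgue measure.

A dyadic interval $I$ of length $2^{-k}$ has $m_q(I)=q^j(1-q)^{k-j}$ for some $j$.
Thus $m_q(I)\le(2/3)^k$ and $|\partial_qm_q(I)|\le3k\,m_q(I)$.
Up to a countable set, any interval $I\subset[0,1]$ is a disjoint union of dyadic intervals, with at most two of each length.
So $m_q(I)$ is $C^1$ in $q$.
With $u=m_q(I)>0$ and $k_0=\lceil\log(1/u)/\log(3/2)\rceil$, we obtain
\begin{align}
\label{align_Osgood}
|\partial_qm_q(I)|\le3k_0u+6\sum_{k>k_0}k(2/3)^k\le Cu\,(1+\log(1/u)).
\end{align}
In particular, $\varphi_q(\beta)$ and $\partial_q\varphi_q(\beta)$ are jointly continuous.

For $|t|<1/2$, consider the $C^1$ function $q(t)=\frac12+t^3\sin(1/t)$, with $q(0)=\frac12$.
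The curves $x_\beta(t)=(t,\varphi_{q(t)}(\beta))$, $0<\beta<1$, foliate $(-\frac12,\frac12)\times(0,1)$.
Their velocities form a continuous vector field $(1,b(x))$.
By \eqref{align_Osgood}, $b$ satisfies Osgood's uniqueness condition in $w$.
Hence the integral curves of this field are exactly the arcs of the curves $x_\beta$.

Apply Lemma \ref{lemma_planar} with $b_\pm=b$, and take $N$, $U$ and $U'$ as above for $x_0=(0,\frac12)$.
Choose $\tau>0$ and an open interval $B\ni\frac12$ such that
\[
R=\{x_\beta(t):|t|<\tau,\ \beta\in B\}\subset U'.
\]

\emph{Step 2: the lifted foliation.}
Since $N$ is strictly convex, for each $x\in U$ there is exactly one $\xi(x)$ with $N(\xi(x))\le1$ and $\xi(x)^\#(x)=(1,b(x))$.
By compactness of the unit ball, it depends continuously on $x$.
Let $\sigma$ be a smooth section of $\pi$ over $U$, and let $c_\beta$ solve
\[
\dot c_\beta=c_\beta\,\xi(x_\beta(t)),\qquad c_\beta(0)=\sigma(x_\beta(0)).
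\]
Both $\pi\circ c_\beta$ and $x_\beta$ solve $\dot x=\xi(x_\beta(t))^\#(x)$, so they coincide.
Thus $c_\beta(t)=h(x)\sigma(x)$ at $x=x_\beta(t)$, for a continuous map $h:R\to P$.
It follows that
\[
\Psi(t,\beta,k)=k\,c_\beta(t)
\]
is a homeomorphism from $(-\tau,\tau)\times B\times P$ onto $\pi^{-1}(R)$.
We call $(\beta,k)$ the \emph{label} of the point $\Psi(t,\beta,k)$.

For $g,g'\in\pi^{-1}(R)$ with $t(g)<t(g')$, we claim that
\begin{align}
\label{align_label}
d_N(g,g')=t(g')-t(g)\iff g\text{ and }g'\text{ have the same label}.
\end{align}
If the labels agree, the unit speed path $k\,c_\beta$ gives equality in \eqref{align_calibration}.
Conversely, suppose that equality holds.
By \eqref{align_equality}, a minimizing path projects to an integral curve of $(1,b)$, that is, to an arc of some $x_\beta$.
Its control must then be $\xi(x_\beta(t))$, so the path is an arc of some $k\,c_\beta$.

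\emph{Step 3: the measures.}
The function $q(t)-\frac12$ has infinitely many simple zeros in $(0,\tau)$.
So there are a nondegenerate compact interval $J$ and smooth inverse branches $t_0,t_1,t_2:J\to(0,\tau)$ of $q$, with disjoint images $I_0<I_1<I_2$.
Fix a nondegenerate compact interval $B'\subset B$.

Let $(\mathbf q,\boldsymbol\beta)$ be a random point whose law is the normalized restriction of $m_q(d\beta)\,dq$ to $J\times B'$.
Let $\mathbf k\in P$ be independent of it, with a compactly supported, absolutely continuous law.
Define
\[
\mathbf g_i=\Psi(t_i(\mathbf q),\boldsymbol\beta,\mathbf k),\qquad\nu_i=\text{law of }\mathbf g_i,\qquad\nu=\tfrac12(\nu_1+\nu_2).
\]
The point $\mathbf x_i=\pi(\mathbf g_i)=(t_i(\mathbf q),\varphi_{\mathbf q}(\boldsymbol\beta))$ has an absolutely continuous law in the plane.
Moreover, $\mathbf g_i=\mathbf k\,h(\mathbf x_i)\sigma(\mathbf x_i)$, and right translations of $P$ preserve null sets.
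By Fubini's theorem in the smooth trivialization $(k,x)\mapsto k\sigma(x)$, each $\nu_i$ is absolutely continuous.
Its support is compact.

By \eqref{align_calibration}, every coupling of $\nu_0$ and $\nu$ costs at least $\int t\,d\nu-\int t\,d\nu_0$.
The average of the laws of $(\mathbf g_0,\mathbf g_1)$ and $(\mathbf g_0,\mathbf g_2)$ attains this value.
If $T$ solves Monge's problem, it attains this value too.
By \eqref{align_label}, $T(\mathbf g_0)$ then has the label $(\boldsymbol\beta,\mathbf k)$ almost surely.

By the strong law of large numbers, $\mathbf q$ is almost surely the frequency of the digit $1$ in $\boldsymbol\beta$.
Hence $\mathbf g_0$ is almost surely a Borel function of its label.
So there is a Borel set $S$ of labels such that the events $\{t(T(\mathbf g_0))\in I_1\}$ and $\{(\boldsymbol\beta,\mathbf k)\in S\}$ agree up to a null set.
Their probability is $\nu(\{t\in I_1\})=\frac12$.

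Let $Y$ be the set of points with $t\in I_1$ and label in $S$.
From $T_\#\nu_0=\nu$ we get $\nu(Y)=\frac12$.
From the definition of $\nu$ we get $\nu(Y)=\frac12\nu_1(Y)=\frac14$, a contradiction.
\end{proof}

\begin{remark}
As recalled in \cite{RF2}, the smooth reversible structures, with no positivity assumption on the Hessian, are the ones that Riemann originally proposed.
By Theorem \ref{theorem_main}, each of them is locally a quotient of a left-invariant structure of the same kind on $\SL(n+1,\R)$.
The examples of this section are both smooth and left-invariant, so they belong to both of the classes studied in \cite{RF2}.
\end{remark}

\end{document}
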